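\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}

\begin{document}
\title[Trajectory-Driven Centers for Nonparametric Adaptive Control]{Trajectory-Driven Centers for Nonparametric Adaptive Control:\\ Halving the Complexity Exponent for Sobolev Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

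\begin{abstract}
This paper studies how many kernel centers a model reference adaptive controller needs to reach an ultimate tracking error $\epsilon$, when the uncertainty is matched and the state in $\RR^n$ is measured exactly. For a Sobolev kernel, and for uncertainty that lies in the maneuver space of an $\ell$-dimensional manifold $\calM$ and satisfies an integral regularity condition, Wang et al.\ obtain $N\sim\epsilon^{-\ell/\bar s}$ centers. Here $\bar s$ is the Sobolev order of the kernel on $\calM$. For the same kernel and uncertainty, and for references that approach $\calM$, we construct an event-triggered controller with
\[
N\lesssim \frac{1}{\epsilon^{\ell/(2\bar s)}} .
\]
It is updated at most $N$ times, its feedback gains are bounded independently of $\epsilon$, and it keeps the error inside a prescribed envelope at all times. With an iterated kernel, the same count holds for every bounded reference. If $\bar s>1$ and the reference approaches $\calM$, the earlier count is attained for every function in the ambient native space. For kernels of order $s>n/2+1$, both counts are optimal up to a factor $\log(1/\epsilon)$ among controllers that settle to a uniformly Lipschitz kernel feedback with polynomially bounded parameters.
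\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation}
A nonparametric adaptive controller models an unknown nonlinearity as an element of a reproducing kernel Hilbert space (RKHS). Any implementation keeps only finitely many kernel centers, and their number $N$ is a natural measure of its complexity.

Wang, Niu, Moon, Willebeek-LeMair, Kurdila, L'Afflitto, and Stilwell \cite{wang} showed how to make the growth rate of $N$ depend on the dimension $\ell$ of a manifold $\calM$ that carries the ultimate reference dynamics. Their deadzone controller uses fixed, quasiuniform centers on $\calM$. It reaches the ultimate error $\epsilon$ with
\begin{equation}
N\sim\epsilon^{-\ell/\bar s} \label{eq:old}
\end{equation}
centers \cite[Corollary 3]{wang}. The uncertainty must belong to the maneuver space generated by $\calM$, and the underlying approximation results \cite[Theorems 3 and 5]{wang} also use a regularity condition. That paper proposes the addition of centers along the trajectory as a topic for future work. We show that adding centers in this way halves the exponent in Equation \ref{eq:old}.

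\subsection{The Problem Statement}
\label{sec:problem}
As in \cite{wang}, the plant and the reference system are
\begin{equation}
\dot x=Ax+B\Lambda\bigl(u+\Theta^T\Phi(x)+f(x)\bigr),\qquad
\dot x_r=A_{ref}x_r+B_{ref}r, \label{eq:model}
\end{equation}
with $x(t)\in\RR^n$ and $u(t),r(t)\in\RR^m$. The following assumptions hold throughout the paper.
\begin{enumerate}
\item[(A1)] $A_{ref}$ is Hurwitz, $\Lambda+\Lambda^T$ is positive definite, and there are matrices $K_x,K_r$ with $A_{ref}=A+B\Lambda K_x^T$ and $B_{ref}=B\Lambda K_r^T$.
\item[(A2)] The regressor $\Phi:\RR^n\to\RR^p$ is continuous, and $r$ is bounded and continuous.
\item[(A3)] The controller knows $B$, $\Phi$, and the reference system, and it measures $x(t)$ exactly. It does not know $A$, $\Lambda$, $\Theta$, or $f$.
\end{enumerate}

Let $k$ be a kernel whose native space $\sK$ is the Sobolev space $H^s(\RR^n)$, with $s>n/2$. Let $\calM\subset\RR^n$ be a smooth, compact, connected, embedded manifold without boundary, of dimension $\ell\geq1$. We set
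\[
\nu\triangleq s-n/2,\qquad \bar s\triangleq s-(n-\ell)/2=\nu+\ell/2 .
\]
The maneuver space $\sK_\calM$ is the closed span in $\sK$ of the translates $k_z\triangleq k(\cdot,z)$ with $z\in\calM$. We call $f$ \textit{regular} if
\begin{equation}
f=Lv\triangleq\int_\calM k(\cdot,z)v(z)\,dz\quad\text{for some } v\in L^2(\calM,\RR^m). \label{eq:regular}
\end{equation}
This is the regularity condition of \cite{wang}. Regular functions lie in $\sK_\calM^m\subset\sK^m$. For each of these three classes, the goal is to achieve
\[
\limsup_{t\to\infty}\|x(t)-x_r(t)\|\leq\epsilon
\]
with few centers. The problem is only meaningful if high gain is excluded, since high-gain or funnel feedback \cite{funnel} needs no centers at all. We therefore seek controllers that stop adapting, and whose gain matrices and function estimates are bounded in norm uniformly in $\epsilon$.

\subsection{The Contributions}
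The paper establishes the following results for all sufficiently small $\epsilon$.
\begin{enumerate}
\item If $f$ is regular and the reference approaches $\calM$, then
\begin{equation}
N\lesssim\epsilon^{-\ell/(2\bar s)} \label{eq:new}
\end{equation}
translates of $k$ suffice (Corollary \ref{cor:main}). For an arbitrary bounded reference, translates of $k$ still give a smaller exponent than Equation \ref{eq:old}, and an iterated kernel gives Equation \ref{eq:new} (Corollary \ref{cor:global}).
\item If the reference approaches $\calM$ and $\bar s>1$, then $N\lesssim\epsilon^{-\ell/\bar s}$ translates suffice for \textit{every} $f\in\sK^m$ (Corollary \ref{cor:main}). Neither the maneuver space nor the regularity condition is needed. A corresponding bound holds when the limit set is not a manifold.
\item In all these cases the controller is updated at most $N$ times, and the error obeys a prescribed bound for all $t\geq0$. The controller is given no samples of $f$ or $\dot x$, and no bound on the norm of any unknown.
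\item If $s>n/2+1$, the exponents $\ell/(2\bar s)$ and $\ell/\bar s$ cannot be lowered by controllers that settle in the sense of Definition \ref{def:settle}, whatever their learning law (Theorem \ref{th:lower}). A factor $\log(1/\epsilon)$ remains between the upper and lower bounds.
\end{enumerate}
Reference \cite{wang} also derives Equation \ref{eq:old} for kernels of class $C^{2\bar s}$ on $\calM$. For that case and regular $f$, Corollary \ref{cor:smooth} lowers the exponent to $\ell/(\bar s+\ell)$ by means of the iterated kernel.

\begin{example}
Suppose that a vehicle model of the form in Equation \ref{eq:model} follows a smooth closed orbit, and that $k$ is the Mat\'ern kernel with $\nu=3/2$. Then $\ell=1$ and $\bar s=2$. For regular uncertainty, the count falls from $\epsilon^{-1/2}$ to $\epsilon^{-1/4}$.
\end{example}

\subsection{Relevant Research and Literature}
Among stochastic methods, Boffi, Tu, and Slotine \cite{boffi} combine a smoothed deadzone with random features, whose approximation error decays like $N^{-1/2}$. Umlauft and Hirche \cite{umlauft} add data to a Gaussian process model at triggered events, using measured samples of the unknown dynamics.

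Among deterministic methods, the rate in \cite{wang} comes from the doubling trick of Schaback \cite{schaback} and the manifold estimates of Fuselier and Wright \cite{fuselier}. We use both. In offline interpolation, Wenzel, Santin, and Haasdonk \cite{wenzel,santin} proved that placing centers where the residual is largest gains a factor $N^{-1/2}$ in the uniform norm. Together with the doubling trick, their results suggest the exponent in Equation \ref{eq:new}. Their algorithm, however, evaluates $f$ and searches the whole domain, and a tracking controller can do neither.

Our controller follows Yakubovich's method of recursive aim inequalities \cite{yakubovich,bondarko}, in which an estimate is corrected only when a control objective is violated, and only finitely often. Ho et al.\ \cite{ho} prove mistake bounds of this kind for nonlinear systems in discrete time. The correction we use is the center of gravity rule \cite{levin,newman} with a Gaussian weight, known in classification as the Bayes point \cite{herbrich}. Its analysis through Gr\"unbaum's inequality appears in \cite{gilad,bernstein}. Log-determinants of Gram matrices are a standard tool in mistake bounds \cite{cesa}, and they are estimated through finite dimensional projections in \cite{vakili}.

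What this paper adds is a reduction of the continuous time problem, with $\Lambda$ unknown, to pointwise cuts, a count of those cuts with no logarithmic loss, and the design kernels that turn this count into Equation \ref{eq:new}.

\section{Background}
\subsection{Symbols and Notation}
We write $a\lesssim b$ if $a\leq Cb$ for a constant $C$, and $a\sim b$ if also $b\lesssim a$. Constants may depend on the plant, on $k$, on the fixed sets and design matrices, and on the constants in the hypotheses. They may also depend on upper bounds for $r$, $x_r$, the envelope $\rho$ defined below, and the relevant norm of $f$ or $v$. They never depend on $\epsilon$, on the scales $h$ and $\delta$, or on time.

A compact set $\Omega\subset\RR^n$ has \textit{dimension at most $d$} if, for every $\delta\in(0,1]$, it can be covered by $\lesssim\delta^{-d}$ balls of radius $\delta$. We always take $d\geq1$, but $d$ need not be an integer. A maximal $\delta$-separated subset of $\calM$ has $\sim\delta^{-\ell}$ points and fill distance at most $\delta$. For a finite set $\Xi$, we denote by $\Pi_\Xi$ the $\sK$-orthogonal projection onto $\sK_\Xi\triangleq\operatorname{span}\{k_\xi\ |\ \xi\in\Xi\}$.

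\subsection{Sobolev Kernels and Restrictions}
Except in Corollary \ref{cor:smooth}, we assume that $k(x,y)=\eta(x-y)$, where
\begin{equation}
\hat\eta(\omega)\sim(1+\|\omega\|^2)^{-s}. \label{eq:decay}
\end{equation}
We use four standard facts.
\begin{enumerate}
\item[(F1)] $\|g\|_\sK^2$ is a fixed multiple of $\int|\hat g|^2/\hat\eta$ \cite[Chapter 10]{wendland}. If $\nu>1$, the Lipschitz constant of $g$ is $\lesssim\|g\|_\sK$.
\item[(F2)] For $\varsigma>(n-\ell)/2$, restriction is bounded from $H^\varsigma(\RR^n)$ to $H^{\varsigma-(n-\ell)/2}(\calM)$. It is an isomorphism of $\sK_\calM$ onto $H^{\bar s}(\calM)$ \cite{fuselier}.
\item[(F3)] If $g\in\sK$ vanishes on a subset of $\calM$ with fill distance at most $\delta$, then $\|g\|_{L^2(\calM)}\lesssim\delta^{\bar s}\|g\|_\sK$. For small $\delta$ this is the many zeros theorem \cite{fuselier,arcangeli}, and otherwise it follows from (F2).
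\item[(F4)] The $j$th positive Laplace--Beltrami eigenvalue of $\calM$ is $\sim j^{2/\ell}$ (Weyl's law), and the spectral Sobolev norms on $\calM$ are equivalent to the usual ones.
\end{enumerate}

The operator $L$ in Equation \ref{eq:regular} is the adjoint of the restriction $\calI:\sK\to L^2(\calM)$. Suppose that $\Xi\subset\calM$ has fill distance at most $\delta$. Then $g=(I-\Pi_\Xi)Lv$ vanishes on $\Xi$, and
\[
\|g\|_\sK^2=\ip{g}{Lv}_\sK=\ip{g}{v}_{L^2(\calM)}.
\]
By (F3) we obtain the doubling estimate
\begin{equation}
\|(I-\Pi_\Xi)Lv\|_\sK\lesssim\delta^{\bar s}\|v\|_{L^2(\calM)} . \label{eq:doubling}
\end{equation}

\subsection{Two Probability Inequalities}
\begin{enumerate}
\item[(P1)] For a log-concave probability density on a Euclidean space, every closed half-space that contains the mean has probability at least $1/\ee$. This is the log-concave form of Gr\"unbaum's inequality \cite[Lemma 5.12]{lovasz}.
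\item[(P2)] For centered, jointly Gaussian variables $Z_1,\dots,Z_M$ and numbers $a_i>0$, we have $\Pr(|Z_i|\leq a_i\text{ for all }i)\geq\prod_i\Pr(|Z_i|\leq a_i)$. This is \v{S}id\'ak's inequality \cite{sidak}.
\end{enumerate}
These are used only to estimate integrals. The controller itself is deterministic.

\section{Design Kernels for Maneuver Spaces}
The number of centers will be governed by how well the kernel sections can be approximated from subspaces of small dimension. These subspaces appear only in the analysis.

\subsection{Approximation of Kernel Sections}
Part (1) below is a Taylor estimate of the type used for smoothly parametrized dictionaries \cite{siegel}.

\begin{theorem}
\label{th:widths}
Let $0<\delta\leq1$.
\begin{enumerate}
\item If $\Omega$ has dimension at most $d$ and $0<\nu'<\min(\nu,1)$, there is a subspace $X_\delta\subset\sK$ with $\dim X_\delta\lesssim\delta^{-d}$ and
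\[
\dist_\sK(k_x,X_\delta)\lesssim\delta^\nu+\dist(x,\Omega)^{\nu'}\quad\text{for all }x\in\RR^n .
\]
\item There is a subspace $Y_\delta\subset C^\infty(\calM)$ with $\dim Y_\delta\lesssim\delta^{-\ell}$ such that, for $\varsigma\in\{0,\bar s\}$,
\[
\dist_{H^\varsigma(\calM)}(k_x|_\calM,Y_\delta)\lesssim\delta^{\nu+\bar s-\varsigma}\quad\text{for all }x\in\RR^n .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The Fourier transform of $k_x$ is $\ee^{-\ii x\cdot\omega}\hat\eta(\omega)$. For (1), fix an integer $b>\nu$ and cover $\Omega$ by $\lesssim\delta^{-d}$ balls of radius $\delta$. For $x$ in the ball with center $z$, approximate $k_x$ by the real function whose transform is
\[
\mathbf 1_{\{\|\omega\|\leq1/\delta\}}\,\hat\eta(\omega)\,\ee^{-\ii z\cdot\omega}\sum_{j<b}\frac{(-\ii(x-z)\cdot\omega)^j}{j!}.
\]
For each $z$, these functions span a space of dimension at most $b^n$. Let $X_\delta$ be the sum of these spaces. By (F1), the squared error is
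\[
\lesssim\int\min(1,\delta\|\omega\|)^{2b}\,\hat\eta(\omega)\,d\omega\lesssim\delta^{2\nu}.
\]
This proves the claim for $x\in\Omega$. For general $x$, take a nearest point $x'\in\Omega$ and use
\[
\|k_x-k_{x'}\|_\sK^2\lesssim\int(\|x-x'\|\,\|\omega\|)^{2\nu'}\hat\eta(\omega)\,d\omega\lesssim\|x-x'\|^{2\nu'} .
\]

For (2), let $Y_\delta$ be spanned by the Laplace--Beltrami eigenfunctions with eigenvalue at most $\delta^{-2}$. By (F4) it has the stated dimension, and $\dist_{H^\varsigma}(g,Y_\delta)\lesssim\delta^{\varsigma'-\varsigma}\|g\|_{H^{\varsigma'}}$ whenever $\varsigma'\geq\varsigma$. Write $k_x=g_0+g_1$, where $g_0$ carries the frequencies $\|\omega\|\leq1/\delta$. Equation \ref{eq:decay} gives
\[
\|g_0\|_{H^{2s}(\RR^n)}\lesssim\delta^{-n/2},\qquad \|g_1\|_{H^s(\RR^n)}\lesssim\delta^\nu .
\]
By (F2), the restrictions obey the same bounds in $H^{s+\bar s}(\calM)$ and $H^{\bar s}(\calM)$, respectively. The distance in (2) is therefore
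\[
\lesssim\delta^{s+\bar s-\varsigma}\delta^{-n/2}+\delta^{\bar s-\varsigma}\delta^\nu=2\delta^{\nu+\bar s-\varsigma}. \qedhere
\]
\end{proof}

\subsection{A Multilevel Kernel for Regular Uncertainty}
We next reweight the norm of $\sK$. Regular functions keep a bounded norm, while the kernel sections become easier to approximate. The new sections are still combinations of translates of $k$.

\begin{theorem}
\label{th:multilevel}
Let $\Omega$, $d$, and $\nu'$ be as in Theorem \ref{th:widths}, let $\beta\triangleq\bar sd/\ell$, and let $0<h<1$. There are a set $\Xi\subset\calM$ of $\lesssim h^{-d}$ points and a kernel $\kappa$, with RKHS $\sH$, such that the following hold.
\begin{enumerate}
\item $\kappa_x\in\sK_{\Xi\cup\{x\}}$ for every $x\in\RR^n$.
\item $\|g\|_\sK\lesssim\|g\|_\sH$ for $g\in\sH$, and $\|Lv\|_\sH\lesssim\|v\|_{L^2(\calM)}$ for $v\in L^2(\calM)$.
\item For each $\delta\in(0,1]$ there is a subspace $W_\delta\subset\sH$ with $\dim W_\delta\lesssim\delta^{-d}$ such that, for all $x\in\RR^n$,
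\begin{equation}
\dist_\sH(\kappa_x,W_\delta)\lesssim h^\beta(1+\delta/h)^{\beta+1}\bigl(\delta^\nu+\dist(x,\Omega)^{\nu'}\bigr). \label{eq:mlwidth}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $J=\lceil\log_2(1/h)\rceil$. Choose nested sets $\Xi_1\subset\dots\subset\Xi_J\triangleq\Xi$, where $\Xi_j$ is a maximal $2^{-jd/\ell}$-separated subset of $\calM$. Then $\Xi_j$ has $\lesssim2^{jd}$ points. Put $\Pi_0=0$ and $\Pi_j=\Pi_{\Xi_j}$. The projections
\[
Q_j\triangleq\Pi_{j+1}-\Pi_j\quad(0\leq j<J),\qquad Q_J\triangleq I-\Pi_J
\]
are mutually orthogonal and sum to $I$. Define
\[
\calD\triangleq\sum_{j=0}^Jb_jQ_j,\qquad b_j\triangleq2^{-j\beta}\bigl(1+\min(j,J-j)\bigr),
\]
and let $\sH$ be the space $\sK$ with the norm $\|g\|_\sH=\|\calD^{-1}g\|_\sK$. Its kernel sections are $\kappa_x=\calD^2k_x\in b_J^2k_x+\sK_\Xi$, which proves (1).

The weights satisfy $b_j\leq2^{-j\beta}(1+j)\lesssim1$, so $\|g\|_\sK\lesssim\|g\|_\sH$. Equation \ref{eq:doubling}, or the boundedness of $L$ when $j=0$, gives
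\[
\|Q_jLv\|_\sK\leq\|(I-\Pi_j)Lv\|_\sK\lesssim2^{-j\beta}\|v\|_{L^2(\calM)}.
\]
Part (2) follows, since
\[
\|Lv\|_\sH^2\lesssim\|v\|^2_{L^2(\calM)}\sum_{j=0}^J\bigl(1+\min(j,J-j)\bigr)^{-2}\lesssim\|v\|^2_{L^2(\calM)} .
\]

For (3), set $j=\min(J,\lceil\log_2(1/\delta)\rceil)$ and $W_\delta=\calD^2(X_\delta+\Pi_j\sK)$. This space has dimension $\lesssim\delta^{-d}$. For any $g\in X_\delta$,
\[
\bigl\|\kappa_x-\calD^2\bigl(g+\Pi_j(k_x-g)\bigr)\bigr\|_\sH=\|\calD(I-\Pi_j)(k_x-g)\|_\sK\leq\max_{j'\geq j}b_{j'}\,\|k_x-g\|_\sK .
\]
Since $1+J-j'\leq2^{J-j'}$, the maximum is at most $2^{-J\beta}2^{(J-j)(\beta+1)}$. We also have $2^{-J}\leq h$ and $2^{J-j}\leq\max(1,2\delta/h)$. Theorem \ref{th:widths}(1) now gives Equation \ref{eq:mlwidth}.
\end{proof}

\section{Nonparametric Adaptive Control with Trajectory-Driven Centers}
\subsection{The Controller}
Put $e=x-x_r$, $q=n+m+p$, and $\zeta=(x,r,\Phi(x))\in\RR^q$. By (A1),
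\begin{equation}
\dot e=A_{ref}e+B\bigl(\Lambda u+T_*\zeta+\Lambda f(x)\bigr),\qquad T_*\triangleq\Lambda[-K_x^T,\,-K_r^T,\,\Theta^T]. \label{eq:error}
\end{equation}
Choose a symmetric $P\succeq I$ and $\alpha>0$ with $A_{ref}^TP+PA_{ref}\preceq-4\alpha P$, and write $\|e\|_P^2=e^TPe$.

\begin{defn}
An envelope is a continuous function $\rho$ on $[0,\infty)$ such that
\begin{enumerate}
\item $\epsilon\leq\rho(t)\lesssim1$ and $\rho(t)\to\epsilon$ as $t\to\infty$,
\item $\ee^{\alpha t}\rho(t)$ is nondecreasing, and
\item $\rho(0)>2\|e(0)\|_P$.
\end{enumerate}
It is adapted to a set $\Omega$ if $\dist(x_r(t),\Omega)\lesssim\rho(t)$ for all $t\geq0$.
\end{defn}

The basic example is
\begin{equation}
\rho(t)=\epsilon+(1+2\|e(0)\|_P)\,\ee^{-\alpha t}. \label{eq:envelope}
\end{equation}
It is adapted to every $\Omega$ for which $\dist(x_r(t),\Omega)\lesssim\ee^{-\alpha t}$. If we only know that $\dist(x_r(t),\Omega)\to0$, we obtain an adapted envelope by adding the causal term $\max_{t'\leq t}\ee^{-\alpha(t-t')}\dist(x_r(t'),\Omega)$.

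The controller is specified by an envelope $\rho$, a number $\tau\in(0,1]$, and a design kernel $\kappa$ whose RKHS $\sH$ consists of continuous functions. Its parameters $w=(S,T,g)$ lie in the Hilbert space
\[
\calZ\triangleq\RR^{m\times m}\times\RR^{m\times q}\times\sH^m ,
\]
where matrices carry the Frobenius inner product. On the convex set $\calC_0\triangleq\{w\ |\ S+S^T\succeq2I\}$, the matrix $S^{-1}$ exists and has operator norm at most one. Each $w\in\calC_0$ therefore defines a feedback
\begin{equation}
U_w(x,r)\triangleq-S^{-1}\bigl(T\zeta+g(x)\bigr). \label{eq:feedback}
\end{equation}

Given vectors $\phi_1,\dots,\phi_i\in\calZ$, with $i\geq0$, let
\[
\calC_i\triangleq\{w\in\calC_0\ |\ \ip{w}{\phi_j}\geq0\text{ for }1\leq j\leq i\}.
\]
Let $E_i$ be the span of $\phi_1,\dots,\phi_i$ and of all vectors $(S,0,0)$. For a finite dimensional subspace $E\supseteq E_i$, let $\gamma$ be the centered Gaussian measure on $E$ with covariance $\tau^2I$. We define the mass and the centroid
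\begin{equation}
\pi_i\triangleq\gamma(\calC_i\cap E),\qquad w_i\triangleq\frac1{\pi_i}\int_{\calC_i\cap E}w\,\gamma(dw). \label{eq:centroid}
\end{equation}
Membership in $\calC_i$ depends only on the orthogonal projection onto $E_i$. Hence neither quantity depends on $E$, and $w_i\in\calC_i\cap E_i$.

The learning law starts at $t_0=0$ and repeats the following steps for $i=1,2,\dots$
\begin{enumerate}
\item From time $t_{i-1}$, apply $u=U_{w_{i-1}}(x,r)$ until the first time $t_i$ at which
\[
\|e(t_i)\|_P=\frac{i}{i+1}\,\rho(t_i).
\]
If there is no such time, keep this feedback forever.
\item Record the center $\xi_i=x(t_i)$, the regressor $\zeta_i=\zeta(t_i)$, and the input $u_i=u(t_i^-)$. Set
\[
y_i\triangleq\frac{B^TPe(t_i)}{\alpha\|e(t_i)\|_P^2},\qquad \phi_i\triangleq\bigl(y_iu_i^T,\ y_i\zeta_i^T,\ \kappa_{\xi_i}y_i\bigr).
\]
\item Compute $w_i$ from Equation \ref{eq:centroid}.
\end{enumerate}
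Since $w_i\in E_i$, the function estimate $S^{-1}g$ after $i$ updates is a combination of $\kappa_{\xi_1},\dots,\kappa_{\xi_i}$ with coefficients in $\RR^m$.

\subsection{A General Performance Bound}
The next theorem applies to any design kernel. Its proof uses two technical results from the appendices, Theorems \ref{th:centroid} and \ref{th:det}.

\begin{theorem}
\label{th:control}
Fix $d,\sigma,c>0$ and $a\geq0$. For $0<\epsilon<1$ set $h=\epsilon^{1/\sigma}$ and $\tau=h^{d/2}$, and let $\rho$ be an envelope. Suppose that the design kernel, which may depend on $\epsilon$, satisfies $\kappa(x,x)\lesssim1$, and that $\|f\|_{\sH^m}\lesssim1$. Suppose also that for every $\delta\in(0,1]$ there is a subspace $W_\delta\subset\sH$ with $\dim W_\delta\lesssim\delta^{-d}$ and
\begin{equation}
\frac{\tau}{\rho(t)}\dist_\sH(\kappa_x,W_\delta)\lesssim\bigl((\delta/h)^c+h^c\bigr)(1+\delta/h)^a \label{eq:W}
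\end{equation}
whenever $\|x-x_r(t)\|\leq\rho(t)$. Then, for all sufficiently small $\epsilon$, every maximal closed loop solution exists on $[0,\infty)$ and satisfies
\[
\|x(t)-x_r(t)\|<\rho(t)\quad\text{for all }t\geq0 .
\]
The number of updates is $\lesssim\epsilon^{-d/\sigma}$, and $\|w_i\|_\calZ\lesssim1$ for every $i$.
\end{theorem}
\begin{proof}
We first show that each level crossing yields a linear inequality for the true parameter $w_*\triangleq(\Lambda,T_*,\Lambda f)$. For $w=(S,T,g)$, the reproducing property gives
\[
\ip{w}{\phi_i}=y_i^T\bigl(Su_i+T\zeta_i+g(\xi_i)\bigr).
\]
Thus $\ip{w_{i-1}}{\phi_i}=0$ by Equation \ref{eq:feedback}.

At time $t_{i-1}$ we have $\|e\|_P<\frac{i}{i+1}\rho$. So $t_i>t_{i-1}$, and this strict inequality holds on $[t_{i-1},t_i)$. Since $\ee^{\alpha t}\rho(t)$ is nondecreasing, the function $\ee^{2\alpha t}\|e(t)\|_P^2$ attains its maximum over $[t_{i-1},t_i]$ at $t_i$. It is $C^1$ on that interval, so its left derivative at $t_i$ is nonnegative. By Equation \ref{eq:error},
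\[
0\leq(2\alpha-4\alpha)\|e(t_i)\|_P^2+2e(t_i)^TPB\bigl(\Lambda u_i+T_*\zeta_i+\Lambda f(\xi_i)\bigr),
\]
which says that $\ip{w_*}{\phi_i}\geq1$.

Fix $\lambda\geq1$ with $\lambda(\Lambda+\Lambda^T)\succeq4I$, and put $w^\circ=\lambda w_*$. Then $\|w^\circ\|\lesssim1$, and the hypotheses of Theorem \ref{th:centroid} hold. By induction, $\pi_i>0$ and $w_i$ is well defined at every update.

Now suppose that at least $M\geq0$ updates occur. Let $V=-\log\pi_M$, and let $G$ be the Gram matrix of $\phi_1,\dots,\phi_M$. Theorem \ref{th:centroid} gives
\begin{gather}
0.45M\leq V,\qquad \|w_i\|^2\leq2\tau^2V\quad(0\leq i\leq M), \label{eq:Vlower}\\
V\leq Ch^{-d}+0.05M+\tfrac12\log\det(I+4\tau^2G). \label{eq:Vupper}
\end{gather}
We claim that $V\lesssim h^{-d}$. At each update we have $\rho(t_i)/2\leq\|e(t_i)\|_P<\rho(t_i)$. It follows that
\[
\|\xi_i-x_r(t_i)\|\leq\rho(t_i),\qquad\|\zeta_i\|\lesssim1,\qquad\|y_i\|\lesssim1/\rho(t_i)\leq1/\epsilon .
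\]
Write $4\tau^2G=\Gamma+\Gamma'$. Here $\Gamma$ is the Gram matrix of the vectors $\psi_i=2\tau\kappa_{\xi_i}y_i\in\sH^m$, and $\Gamma'$ is that of the matrix components of the vectors $2\tau\phi_i$. Both are positive semidefinite, so
\[
\det(I+\Gamma+\Gamma')\leq\det(I+\Gamma)\det(I+\Gamma').
\]

To bound the first factor, let $\theta\in(0,1)$ and $\delta_j=\theta h2^j$. Put $F_j=W_{\delta_j}^m$ if $\delta_j\leq1$, and $F_j=\{0\}$ otherwise. Equation \ref{eq:W} gives $\dist(\psi_i,F_0)\lesssim\theta^c+h^c$, with a constant independent of $\theta$. We fix $\theta$ so that this distance is at most $1/4$ for all small $\epsilon$.

For $j\geq1$ with $\delta_j\leq1$, Equation \ref{eq:W} gives $\dist(\psi_i,F_j)\lesssim2^{j(a+c)}$. If $\delta_j>1$, then $\|\psi_i\|\lesssim1/\epsilon=h^{-\sigma}\leq2^{j\sigma}$. Hence there is a constant $b\geq1$ with $\dist(\psi_i,F_j)\leq b^j/4$ for all $i$ and all $j\geq0$. Since $\dim F_j\lesssim h^{-d}2^{-jd}$, Theorem \ref{th:det} yields
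\[
\log\det(I+\Gamma)\leq M/8+Ch^{-d}.
\]

The matrix $\Gamma'$ has rank at most $n_0=m(m+q)$. Equations \ref{eq:feedback} and \ref{eq:Vlower} give $\|u_i\|^2\lesssim\|w_{i-1}\|^2\leq2V$. Thus $\tr\Gamma'\leq M\chi/8$ for some $\chi=C\epsilon^{-2}(1+V)\geq1$. Applying Equation \ref{eq:log} to the nonzero eigenvalues of $\Gamma'$, we find
\[
\log\det(I+\Gamma')\leq n_0\log\chi+M/8 .
\]

We substitute both bounds in Equation \ref{eq:Vupper} and use $\log(1/\epsilon)\lesssim h^{-d}$ to obtain
\[
V\leq Ch^{-d}+0.175M+\tfrac{n_0}2\log(1+V).
\]
Here $0.175M\leq0.4V$ by Equation \ref{eq:Vlower}, and $\frac{n_0}2\log(1+V)\leq0.1V+C$. Since $V$ is finite, the claim follows. Equation \ref{eq:Vlower} now gives $M\lesssim h^{-d}=\epsilon^{-d/\sigma}$ and $\|w_i\|^2\lesssim\tau^2h^{-d}=1$.

In particular there are only finitely many updates. Between updates, and after the last one, the closed loop vector field is continuous and $\|e\|\leq\|e\|_P<\rho$. By Peano's theorem and the boundedness of the state, the solution extends to $[0,\infty)$.
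\end{proof}

\begin{remark}
\label{rem:simple}
If $\dist_\sH(\kappa_x,W_\delta)\lesssim\delta^c$ for all $x\in\RR^n$, then Equation \ref{eq:W} holds with $\sigma=c+d/2$ and $a=0$. Indeed, in that case $\tau\delta^c/\epsilon=(\delta/h)^c$.
\end{remark}

\subsection{Complexity Estimates}
We say that \textit{$N$ centers suffice} if, for all sufficiently small $\epsilon$, the controller above can be chosen, independently of $f$ in the stated class, so that
\begin{enumerate}
\item $\|x(t)-x_r(t)\|<\rho(t)$ for all $t\geq0$, and so the ultimate error is at most $\epsilon$,
\item it uses at most $N$ centers and at most $N$ updates in total, and
\item the gains $S^{-1}T$ and the norm $\|S^{-1}g\|_{\sK^m}$ are bounded uniformly in $t$ and $\epsilon$.
\end{enumerate}
Every design kernel below satisfies $\|g\|_\sK\lesssim\|g\|_\sH$. This implies that functions in $\sH$ are continuous and that $\kappa(x,x)\lesssim1$. It also turns the bound $\|w_i\|\lesssim1$ into property (3). The following corollary is the main result of the paper.

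\begin{corollary}
\label{cor:main}
Let $k$ satisfy Equation \ref{eq:decay}, let $\Omega$ have dimension at most $d$, and let $\rho$ be an envelope adapted to $\Omega$. In both cases below, the basis functions are translates of $k$.
\begin{enumerate}
\item If $f$ is regular, then $N\lesssim\epsilon^{-1/(\nu/d+1/2+\bar s/\ell)}$ centers suffice.
\item If $f\in\sK^m$ and $\nu+d/2>1$, then $N\lesssim\epsilon^{-1/(\nu/d+1/2)}$ centers suffice.
\end{enumerate}
If $\dist(x_r(t),\calM)\to0$, we may take $\Omega=\calM$ and $d=\ell$. The two bounds then become
\[
N\lesssim\frac1{\epsilon^{\ell/(2\bar s)}}\qquad\text{and}\qquad N\lesssim\frac1{\epsilon^{\ell/\bar s}} .
\]
\end{corollary}
\begin{proof}
Put $\beta=\bar sd/\ell$ in case (1) and $\beta=0$ in case (2). Set $\sigma=\nu+d/2+\beta$ and $h=\epsilon^{1/\sigma}$. In case (1) we use the kernel of Theorem \ref{th:multilevel}. In case (2) we use $\kappa=k$ and the spaces $W_\delta=X_\delta$ of Theorem \ref{th:widths}. In both cases $\|f\|_{\sH^m}\lesssim1$, and Equation \ref{eq:mlwidth} holds.

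We have $\sigma>1$. This is assumed in case (2), and in case (1) it follows from $\beta>d/2$ and $d\geq1$. Since also $\sigma>\nu$, we can choose $\nu'$ with $\nu/\sigma<\nu'<\min(\nu,1)$.

If $\|x-x_r(t)\|\leq\rho(t)$, then $\dist(x,\Omega)\lesssim\rho(t)$. Using $\tau h^\beta=h^{\sigma-\nu}$ and $\rho(t)\geq h^\sigma$, we obtain
\[
\frac{\tau h^\beta}{\rho(t)}\bigl(\delta^\nu+\rho(t)^{\nu'}\bigr)\leq(\delta/h)^\nu+h^{\sigma\nu'-\nu}.
\]
So Equation \ref{eq:W} holds with $c=\min(\nu,\sigma\nu'-\nu)$ and $a=\beta+1+\nu$. Theorem \ref{th:control} bounds the number of updates by $C\epsilon^{-d/\sigma}$. In case (1) the estimate also uses the translates centered in $\Xi$, whose number is of the same order.
\end{proof}

\begin{remark}
Any bounded reference lies in a ball, which has dimension at most $n$. Case (1) then gives the exponent $(s/n+\bar s/\ell)^{-1}$, which is strictly less than $\ell/\bar s$. Thus Equation \ref{eq:old} is improved, with the same kernel, even if the reference does not approach $\calM$.
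\end{remark}

\begin{remark}
In case (2), the set $\Omega$ enters the controller only through $d$ and the envelope. If $\dist(x_r(t),\Omega)\lesssim\ee^{-\alpha t}$, we can use Equation \ref{eq:envelope}, and the location of $\Omega$ need not be known.
\end{remark}

If the basis functions may come from another kernel, the exponents $\ell/(2\bar s)$ and $\ell/\bar s$ hold on the maneuver classes for every bounded reference. Define the iterated kernel
\[
k^{(2)}(x,y)\triangleq\int_\calM k(x,z)k(z,y)\,dz ,
\]
and let $k_\calM$ be the reproducing kernel of $\sK_\calM$.

\begin{corollary}
\label{cor:global}
Let $k$ satisfy Equation \ref{eq:decay}, and let $\rho$ be any envelope.
\begin{enumerate}
\item If $f$ is regular, then $N\lesssim\epsilon^{-\ell/(2\bar s)}$ centers suffice with $\kappa=k^{(2)}$.
\item If $f\in\sK_\calM^m$, then $N\lesssim\epsilon^{-\ell/\bar s}$ centers suffice with $\kappa=k_\calM$.
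\end{enumerate}
\end{corollary}
\begin{proof}
The RKHS of $k^{(2)}$ is the range of $L$, with norm $\|g\|_\sH=\min\{\|v\|_{L^2(\calM)}\ |\ Lv=g\}$. Its sections are $\kappa_x=L(k_x|_\calM)$. For $W_\delta=LY_\delta$, Theorem \ref{th:widths}(2) with $\varsigma=0$ gives $\dist_\sH(\kappa_x,W_\delta)\lesssim\delta^{\nu+\bar s}$. By Remark \ref{rem:simple}, Theorem \ref{th:control} applies with $d=\ell$ and $\sigma=\nu+\bar s+\ell/2=2\bar s$.

For $\kappa=k_\calM$, the section $\kappa_x$ is the projection of $k_x$ onto $\sK_\calM$, so it agrees with $k_x$ on $\calM$. Let $W_\delta\subset\sK_\calM$ correspond to $Y_\delta$ under the isomorphism in (F2). Theorem \ref{th:widths}(2) with $\varsigma=\bar s$ gives $\dist_\sH(\kappa_x,W_\delta)\lesssim\delta^\nu$. Theorem \ref{th:control} now applies with $d=\ell$ and $\sigma=\bar s$.
\end{proof}

We finally turn to the other class of kernels treated in \cite{wang}. The power function bound assumed below is the property that \cite[Theorem 3]{wang} draws from $C^{2\bar s}$ smoothness on $\calM$.

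\begin{corollary}
\label{cor:smooth}
Let $k$ be any bounded, continuous, positive definite kernel, and let $\bar s>0$. Suppose that $\sup_{z\in\calM}\dist_\sK(k_z,\sK_\Xi)\lesssim\delta^{\bar s}$ whenever $\Xi\subset\calM$ has fill distance at most $\delta$. If $f$ is regular and $\rho$ is any envelope, then $N\lesssim\epsilon^{-\ell/(\bar s+\ell)}$ centers suffice with $\kappa=k^{(2)}$.
\end{corollary}
\begin{proof}
Let $\mu_1\geq\mu_2\geq\cdots$ be the singular values of $\calI$. A maximal $\delta$-separated set $\Xi\subset\calM$ has $D\sim\delta^{-\ell}$ points. In terms of the Hilbert--Schmidt norm,
\[
D\mu_{2D}^2\leq\sum_{j>D}\mu_j^2\leq\|\calI(I-\Pi_\Xi)\|_{HS}^2=\int_\calM\dist_\sK(k_z,\sK_\Xi)^2\,dz\lesssim\delta^{2\bar s}.
\]
Let $Y$ be the span of the first $2D$ left singular functions of $\calI$. Since $\|k_x\|_\sK\lesssim1$, we have $\dist_{L^2(\calM)}(k_x|_\calM,Y)\lesssim\mu_{2D}\lesssim\delta^{\bar s+\ell/2}$ for all $x$. We conclude as in Corollary \ref{cor:global}(1), with $W_\delta=LY$ and $\sigma=\bar s+\ell$.
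\end{proof}

\section{A Lower Bound on the Number of Centers}
In this section we assume $s>n/2+1$. We consider the following instance of Equation \ref{eq:model}, in which $m=n$ and $\Phi=0$:
\begin{equation}
\dot x=-x+u+f(x),\qquad\dot x_r=-x_r+r . \label{eq:test}
\end{equation}
Fix $R\geq1$. Let $\kappa$ be any real function on $\RR^n\times\RR^n$ that is bounded by $R$ and is $R$-Lipschitz. It may depend on $\epsilon$, but not on $f$.

\begin{defn}
\label{def:settle}
An input $u$ settles on $N$ centers if $u(t)-U(x(t),r(t))\to0$ as $t\to\infty$ for some feedback
\[
U(x,r)=K_1x+K_2r+\sum_{i=1}^N\kappa(x,\xi_i)a_i
\]
that is $R$-Lipschitz in $x$, and in which all entries of $K_1,K_2,\xi_i,a_i$ are at most $\epsilon^{-R}$ in absolute value.
\end{defn}

The definition places no restriction on how $U$ is found. In particular, the centers may depend on $f$.

\begin{theorem}
\label{th:lower}
Let $k$ satisfy Equation \ref{eq:decay} with $s>n/2+1$. Let $\mathcal F$ be either the unit ball of $\sK_\calM^m$, with $\sigma=\bar s$, or the set of regular functions with $\|v\|_{L^2}\leq1$, with $\sigma=2\bar s$. There is a reference trajectory in $\calM$, with $r$ bounded and continuous, for which the following holds when $\epsilon$ is sufficiently small. If for every $f\in\mathcal F$ some input to Equation \ref{eq:test} settles on $N$ centers and has ultimate error at most $\epsilon$, then
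\[
N\gtrsim\frac{\epsilon^{-\ell/\sigma}}{\log(1/\epsilon)} .
\]
\end{theorem}
\begin{proof}
Since $\calM$ is connected, it contains a $C^1$ curve $x_r$ of bounded speed that rests for a unit of time, infinitely often, at each point of a countable dense subset. Set $r=\dot x_r+x_r$. Then $\dot e=-e+u+f(x)-r$.

Fix $f\in\mathcal F$, with its limiting feedback $U$, and a point $z$ of the dense subset. On a sufficiently late rest interval at $z$ we have $r=z$, $\|e\|\leq2\epsilon$, and $\|u-U(x,r)\|\leq\epsilon$. By (F1), the functions in $\mathcal F$ are uniformly Lipschitz. Integrating the error equation over the interval therefore gives
\[
\|f(z)+U(z,z)-z\|\lesssim\epsilon .
\]
By continuity this holds for all $z\in\calM$.

We may assume that $N\leq\epsilon^{-\ell/\sigma}$, since otherwise there is nothing to prove. Round the $2n^2+2nN$ parameters of $U$ to a grid of step $\epsilon^{R+1}/(N+1)$. This changes $U(z,z)$ by $\lesssim\epsilon$, uniformly on $\calM$. Hence the restrictions to $\calM$ of the functions in $\mathcal F$ are covered in $L^2(\calM,\RR^m)$ by at most
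\[
\exp\bigl(C(N+1)\log(1/\epsilon)\bigr)
\]
balls of radius $C_1\epsilon$, for some constant $C_1$.

By (F2) and (F4), the singular values of $\calI$ satisfy $\mu_j\sim j^{-\bar s/\ell}$. Componentwise, the set of restrictions is the image of a unit ball under $\calI$ in the first case, and under $\calI\calI^*$ in the second. For every $D\geq1$ it therefore contains a $D$-dimensional Euclidean ball of radius $\sim D^{-\sigma/\ell}$. Choose $D\sim\epsilon^{-\ell/\sigma}$ so that this radius is at least $2C_1\epsilon$. Comparing volumes shows that the cover has at least $2^D$ members. Thus $(N+1)\log(1/\epsilon)\gtrsim\epsilon^{-\ell/\sigma}$, and the theorem follows.
\end{proof}

\begin{remark}
When $s>n/2+1$, the controllers of Corollaries \ref{cor:main} and \ref{cor:global}, with their design kernels, satisfy Definition \ref{def:settle} for some fixed $R$. They coincide with a fixed feedback after the last update. The Lipschitz bounds follow from (F1), because $\|\kappa_x\|_\sK\lesssim1$ and $\|S^{-1}g\|_{\sK^m}\lesssim1$. The gains and centers are bounded, and Theorem \ref{th:centroid}(3) gives $\sum_i\|a_i\|\lesssim1/\epsilon$. So $\ell/(2\bar s)$ and $\ell/\bar s$ are the optimal exponents within this class of controllers.
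\end{remark}

\section{Conclusions and Future Work}
When the tracking error reaches a new level, the controller learns a linear inequality for the uncertainty at the current state. For Sobolev kernels and references that approach $\calM$, these inequalities suffice to halve the exponent of \cite{wang} on regular uncertainty. When $\bar s>1$, they also extend the original exponent to the whole native space.

Several questions remain open. The level crossings are assumed to be detected exactly, and we prove no uniform lower bound on the time between updates, so noisy or sampled measurements need a separate analysis. As in \cite{wang}, complexity is measured here by the number of centers. The $i$th update requires a Gaussian integral in at most $i+m^2$ variables, which costs more than a gradient step, and the kernels $k^{(2)}$ and $k_\calM$ generally have no closed form. Finally, we do not know whether the logarithm in Theorem \ref{th:lower} can be removed for translates of a fixed kernel.

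\section{Appendices}
\subsection{Gaussian Centroids of Nested Convex Sets}
\begin{theorem}
\label{th:centroid}
Let $0<\tau\leq1$, and let $\phi_1,\dots,\phi_M\in\calZ$ have Gram matrix $G$. Suppose that $w^\circ=(S^\circ,T^\circ,g^\circ)$ satisfies $S^\circ+(S^\circ)^T\succeq4I$ and $\ip{w^\circ}{\phi_i}\geq1$ for all $i$. Then the mass $\pi_M$ in Equation \ref{eq:centroid} is positive, and with $V=-\log\pi_M$ the following hold.
\begin{enumerate}
\item For a constant $C_m$ that depends only on $m$,
\[
V\leq\frac{\|w^\circ\|^2}{2\tau^2}+\frac12\log\det(I+4\tau^2G)+0.05M+C_m .
\]
\item $\|w_i\|^2\leq2\tau^2V$ for $0\leq i\leq M$.
\item $w_M=(S,0,0)+\sum_ic_i\phi_i$ for a matrix $S$ and numbers $c_i\geq0$ with $\sum_ic_i\leq\|w_M\|\|w^\circ\|$.
\item If in addition $\ip{w_{i-1}}{\phi_i}=0$ for $1\leq i\leq M$, then $V\geq0.45M$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work in the finite dimensional space $E=E_M+\RR w^\circ$.

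For (1), let $\Sigma$ be the set of $z\in E$ such that $|\ip{z}{\phi_i}|\leq1$ for all $i$, and such that the entries of the first component of $z$ are at most $1/m$ in absolute value. That component then has operator norm at most one, so $w^\circ+\Sigma\subset\calC_M$. Since $\Sigma$ is symmetric,
\[
\pi_M\geq\gamma(w^\circ+\Sigma)=\ee^{-\|w^\circ\|^2/(2\tau^2)}\int_\Sigma\cosh\frac{\ip{z}{w^\circ}}{\tau^2}\,\gamma(dz)\geq\ee^{-\|w^\circ\|^2/(2\tau^2)}\gamma(\Sigma).
\]
Let $\gamma'$ be the centered Gaussian measure on $E$ with covariance $(\tau^{-2}I+4\sum_i\phi_i\otimes\phi_i)^{-1}$. Its density with respect to $\gamma$ is
\[
\det(I+4\tau^2G)^{1/2}\exp\Bigl(-2\sum_i\ip{z}{\phi_i}^2\Bigr).
\]
Hence $\gamma(\Sigma)\geq\det(I+4\tau^2G)^{-1/2}\gamma'(\Sigma)$. Under $\gamma'$, the variance of $\ip{z}{\phi_i}$ is at most $\|\phi_i\|^2/(\tau^{-2}+4\|\phi_i\|^2)\leq1/4$. Each entry of the first component has variance at most $\tau^2\leq1$. With $Z$ a standard normal variable, (P2) gives
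\[
\gamma'(\Sigma)\geq\Pr(|Z|\leq2)^M\Pr(|Z|\leq1/m)^{m^2}.
\]
Since $\Pr(|Z|\leq2)>0.954>\ee^{-0.05}$, this proves both $\pi_M>0$ and (1).

For (2), Jensen's inequality gives, for every $z\in E$,
\[
\ee^{\ip{w_i}{z}}\leq\frac1{\pi_i}\int_E\ee^{\ip{w}{z}}\gamma(dw)=\frac{\ee^{\tau^2\|z\|^2/2}}{\pi_i}.
\]
Take $z=w_i/\tau^2$ and use $\pi_i\geq\pi_M$.

For (3), let $\calQ$ be the convex cone of vectors $(S,0,0)+\sum_ic_i\phi_i$ with $S=S^T\succeq0$ and $c_i\geq0$. The inner product of such a vector with $w^\circ$ is at least $\tr S+\sum_ic_i$. This shows that $\calQ$ is closed, and it gives the stated bound once we know that $w_M\in\calQ$.

By the separation theorem, it suffices to prove $\ip{z}{w_M}\geq0$ for every nonzero $z\in E$ that has nonnegative inner product with all of $\calQ$. For such $z$ we have $\ip{z}{\phi_i}\geq0$, and the first component of $z$ has a positive semidefinite symmetric part. The indicator of $\calC_M$ is therefore nondecreasing along each line in the direction $z$. On such a line, the integral of this indicator times $\ip{z}{w}$ against the Gaussian density is nonnegative. Fubini's theorem gives $\ip{z}{w_M}\geq0$.

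For (4), the normalized restriction of $\gamma$ to $\calC_{i-1}$ is log-concave with mean $w_{i-1}$. By (P1), it gives mass at least $1/\ee$ to the half-space $\ip{w}{\phi_i}\leq0$. The bounding hyperplane has measure zero because $\phi_i\neq0$. Thus $\pi_i\leq(1-1/\ee)\pi_{i-1}$, and $-\log(1-1/\ee)>0.45$.
\end{proof}

\subsection{Determinants of Gram Matrices}
For $\lambda\geq0$ and $\chi\geq1$ we have $1+\lambda\leq\chi(1+\lambda/\chi)$, and therefore
\begin{equation}
\log(1+\lambda)\leq\log\chi+\lambda/\chi . \label{eq:log}
\end{equation}

\begin{theorem}
\label{th:det}
Let $\Gamma$ be the Gram matrix of vectors $\psi_1,\dots,\psi_M$ in a Hilbert space, and let $D,d>0$ and $b\geq1$. Suppose that for every integer $j\geq0$ there is a subspace $F_j$ with $\dim F_j\leq D2^{-jd}$ and $\dist(\psi_i,F_j)\leq b^j/4$ for all $i$. Then
\[
\log\det(I+\Gamma)\leq M/8+C_{b,d}\,D ,
\]
where $C_{b,d}$ depends only on $b$ and $d$.
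\end{theorem}
\begin{proof}
Put $D_j=D2^{-jd}$, and let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of $\Gamma$. The nonzero ones are also those of $\sum_i\psi_i\otimes\psi_i$. By Ky Fan's maximum principle,
\[
\sum_{l>D_j}\lambda_l\leq\sum_{i=1}^M\dist(\psi_i,F_j)^2\leq\frac{Mb^{2j}}{16}.
\]
Apply Equation \ref{eq:log} with $\chi=1$ to the indices $l>D_0$. For each $j\geq1$, apply it with $\chi=(2b^2)^j$ to the indices $D_j<l\leq D_{j-1}$. Summing, we obtain
\[
\log\det(I+\Gamma)\leq\frac M{16}\sum_{j\geq0}2^{-j}+D\log(2b^2)\sum_{j\geq1}j\,2^{-(j-1)d},
\]
which is the claimed bound.
\end{proof}

\end{document}
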